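# When Single-Scenario Inequalities Suffice for the Dwell Times and Start-Up Costs of a Generator

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jiang, Guan, and Watson showed that the minimum up/down time polytope of a generator on a scenario tree is described by inequalities that each involve one scenario. We ask which operating rules share this property. For one generator without ramping limits, whose first and last runs are never forbidden, we give a necessary and sufficient condition that covers arbitrary interval-dependent restrictions and costs. We then solve the condition in two cases. If run lengths are restricted to prescribed sets, single-scenario inequalities suffice on every tree exactly when each set is a finite arithmetic progression or a translated Arf semigroup. For every other finite set, some trees require a constraint that involves exponentially many scenarios in the horizon. For bounded nondecreasing start-up costs, we list all curves that can be convexified scenario by scenario. Concave and hot/cold curves qualify, but hot/warm/cold curves with at least two hot downtimes do not. We determine the worst-case loss asymptotically within a factor $\sqrt2$ and show that start-up category variables remove it for step curves.

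**Key words:** stochastic unit commitment; convex hull; dual decomposition; start-up costs; Arf semigroups

## 1 Introduction

In multi-stage stochastic unit commitment, the on/off decisions of a generator are indexed by the nodes of a scenario tree. A convenient way to strengthen such a model is to take a strong deterministic formulation and impose it along every scenario. Dual decomposition [3] does this implicitly, since it convexifies each scenario separately. The result is in general weaker than the convex hull, because two scenarios may express their common history as different mixtures of schedules.

The deterministic polytopes are well understood. In [11] and [17], the minimum up/down time polytope is described without and with start-up variables, respectively. In [16], tight formulations are given for bounded up/down times and interval-dependent start-ups. In [2], the convex envelope of concave start-up costs is derived, and in [10], start-up costs are modeled by matching shut-downs to start-ups.

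Less is known on scenario trees. In [9, Theorem 1], the turn on/off inequalities of [17], written along each scenario, are shown to give the convex hull on every tree; see also [12]. In [13], inequalities linking several scenarios are derived for ramping, and in [14], dynamic programming is used to obtain extended formulations. Duality gaps of several decomposition schemes are compared in [6], and nonlinear terms that close the gap of dual decomposition are studied in [5, 19]. To our knowledge, it has not been determined which operating rules leave no gap in the first place.

In this paper, we answer this question for rules that depend on the on- and off-intervals (runs) of a single generator. As in Section 3 of [9], there are no ramping limits, and the first and last runs of the horizon are never forbidden. We call a rule *exact* if convexifying it scenario by scenario loses nothing on any tree. Our contributions are the following.

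(i) We characterize the exact rules among all interval-dependent restrictions and costs. Every failure is already visible with two scenarios (Theorem 1).

(ii) Restricting run lengths to prescribed sets is exact for all horizons if and only if each set is a finite arithmetic progression or an Arf set (Theorem 2). For Arf sets we give the convex hull explicitly, which extends [9, Theorem 1]. For every finite set that is not a progression, there are trees with $2^{\Omega(T)}$ scenarios, where $T$ is the horizon, on which some constraint must involve all scenarios (Theorem 3).

(iii) We list the bounded nondecreasing start-up cost curves that are exact for all horizons (Theorem 4). For positive curves whose largest and smallest costs have ratio $\rho$, the worst-case factor lost in the convex envelope is $\Theta(\sqrt\rho)$ (Theorem 5). For each curve outside the list, closing the gap by bundling scenarios can require exponentially large bundles (Theorem 6). For step curves, category variables close it (Proposition 2).

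Our method reduces the problem to transportation problems whose data are revealed over time. The one-scenario reduction is the interval formulation of [16, 10], and the greedy lemma we use is due to Hoffman [8].

Section 2 gives the reduction, and Section 3 proves the characterization. Sections 4 and 5 treat dwell times and start-up costs, and Section 6 concludes. Longer proofs are in the appendices.

## 2 Notation and Formulation

Consider a scenario tree with $T$ levels and root $1$. Node $n$ belongs to period $t(n)$ and has parent $n^-$ and $j$-fold ancestor $n_j^-$. A scenario $\omega$ is a path from the root to a leaf in period $T$, and it has probability $p_\omega>0$. We write $[a,b]_{\mathbb Z}=[a,b]\cap\mathbb Z$.

We work with vectors $z=(y,u)$ and define $v_n=y_{n^-}-y_n+u_n$ for $n\ne1$. A *schedule* is a vector with binary $y$ and $u_n=\max\{y_n-y_{n^-},0\}$. Thus $y$, $u$, and $v$ record the status, the start-ups, and the shut-downs. The restriction of $z$ to scenario $\omega$ is denoted by $z^\omega$, and its components are indexed by period.

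A *run* of a schedule along a scenario is a maximal interval $[s,t)=\{s,\dots,t-1\}$ on which $y$ is constant. It is a *boundary* run if $s=1$ or $t=T+1$, and an *interior* run otherwise. A *rule* assigns a cost $f^\sigma(s,t)\in\mathbb R\cup\{\infty\}$ to each possible run $[s,t)$ with status $\sigma\in\{0,1\}$. An infinite cost forbids the run. We assume that boundary runs have finite cost.

Let $\Phi$ be the convex envelope of the expected total run cost of a schedule, with $\Phi=\infty$ outside the convex hull of the schedules of finite cost. Let $\varphi$ be the corresponding envelope for a single path, and define
$$\Psi(z)=\sum_\omega p_\omega\,\varphi(z^\omega).$$
Then $\Psi\le\Phi$. The rule is *exact* if $\Psi=\Phi$ on every tree with $T$ levels.

Given an additional linear cost $\pi$, the optimal value of the single-generator problem is $\min_z\{\pi^\top z+\Phi(z)\}$. Dualizing nonanticipativity of $(y,u)$ gives the bound $\min_z\{\pi^\top z+\Psi(z)\}$ [3]. Both envelopes are polyhedral convex functions, so exactness means that dual decomposition has zero gap for every tree and every $\pi$.

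We now express both envelopes through transportation problems. Along a scenario, set $\mu^1_t=u_t$ and $\mu^0_t=v_t$ for $t\in[2,T]_{\mathbb Z}$, and
$$\mu^1_1=y_1,\qquad \mu^0_1=1-y_1,\qquad \mu^0_{T+1}=y_T,\qquad \mu^1_{T+1}=1-y_T.$$
A *$\sigma$-plan* is a nonnegative array $(w_{st})_{1\le s<t\le T+1}$ that vanishes where $f^\sigma=\infty$ and satisfies
$$\sum_{t>s}w_{st}=\mu^\sigma_s\quad(1\le s\le T),\qquad \sum_{s<t}w_{st}=\mu^{1-\sigma}_t\quad(2\le t\le T+1). \tag{1}$$
Its cost is $\sum f^\sigma(s,t)w_{st}$. We speak of on-plans for $\sigma=1$ and off-plans for $\sigma=0$. Row $s$ supplies the runs that begin in period $s$, and column $t$ demands the runs that end just before period $t$.

A family of plans, one for each scenario, is *nonanticipative* if scenarios that share their node in period $t$ have the same column $t$.

**Lemma 1** *The value $\Phi(z)$ is the minimum expected cost of a nonanticipative family of on-plans plus that of a nonanticipative family of off-plans. The value $\Psi(z)$ is the same sum without the nonanticipativity requirement.*

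**Proof:** See Appendix A.1. ∎

## 3 Characterizing the Exact Rules

In this section, we determine when optimal plans can be built without knowledge of the future. We use Hoffman's Monge argument [8] in the following form; see [1] for the theory with forbidden cells.

**Lemma 2** *Consider a transportation problem with costs $g(s,j)\in\mathbb R\cup\{\infty\}$ that has a solution of finite cost. Suppose that in each column $j$ the rows of finite cost are ranked so that, whenever $s$ precedes $s'$,*
$$g(s,j)+g(s',j')\le g(s',j)+g(s,j')\qquad\text{for all } j'>j. \tag{2}$$
*Then an optimal solution is obtained by filling the columns in increasing order, each drawing as much as possible from its rows in rank order.*

**Proof:** See Appendix A.2. ∎

For a cost array $f$ and $s<t\le T$ with $f(s,t)<\infty$, define
$$\Delta_{st}=\big(f(s,t')-f(s,t)\big)_{t'=t+1,\dots,T+1}.$$
This vector lists the extra costs of prolonging the run $[s,t)$. We call $f$ *ordered* if, for each fixed $t$, any two of the vectors $\Delta_{st}$ are comparable componentwise.

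**Theorem 1** *For a rule with horizon $T$, the following are equivalent.*

*(i) The rule is exact.*

*(ii) $\Psi=\Phi$ on every tree with two equally likely scenarios.*

*(iii) Both $f^0$ and $f^1$ are ordered.*

**Proof:** Clearly (i) implies (ii).

**((iii) implies (i))** In each column $t\le T$, rank the rows with larger $\Delta_{st}$ first, breaking ties by index. Then (2) holds. If $\Psi(z)<\infty$, Lemma 2 gives optimal on- and off-plans in every scenario. Column $t$ of these plans depends only on $z$ up to period $t$. The plans are therefore nonanticipative, and $\Phi(z)=\Psi(z)$ by Lemma 1.

**((ii) implies (iii))** By symmetry between on and off, suppose that $f=f^1$ is not ordered. Then there are distinct $s,s'<t$ and $t',t''>t$ with
$$f(s,t)+f(s',t')<f(s',t)+f(s,t'), \tag{3}$$
$$f(s',t)+f(s,t'')<f(s,t)+f(s',t''). \tag{4}$$
Both left sides are finite. Also $t'\ne t''$, so $t<T$.

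Let $\chi[a,b)$ be the path schedule that is on exactly in $[a,b)$, and set
$$z^1=\tfrac12\big(\chi[s,t)+\chi[s',t')\big),\qquad z^2=\tfrac12\big(\chi[s',t)+\chi[s,t'')\big).$$
These vectors agree through period $t$. They define a point $z$ on the two-scenario tree that branches after period $t$.

In each scenario the off-plan is unique, because every start-up must be served by row $1$. These off-plans are nonanticipative and use only boundary runs.

An on-plan has supply $1/2$ in rows $s$ and $s'$, and demand $1/2$ in column $t$ and in one later column. It is therefore determined by $w_{st}\in[0,1/2]$. By (3), the unique optimum in scenario 1 has $w_{st}=1/2$. By (4), the unique optimum in scenario 2 has $w_{st}=0$. Nonanticipativity requires a common value, so $\Phi(z)>\Psi(z)$. ∎

**Remark:** The proof that (iii) implies (i) does not use finiteness on boundary runs. Suppose that for each $s$ the admissible values of $t$ form an interval and have zero cost. Then every $\Delta_{st}$ has the form $(0,\dots,0,\infty,\dots,\infty)$, so the array is ordered. Hence convex hull descriptions for time-varying minimum and maximum up/down times [16] remain complete when imposed along the scenarios of any tree.

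An array is *stationary* if $f(s,t)=g(t-s)$ on interior runs and $f=0$ on boundary runs. Set $g(\infty)=0$, and let any sum with an infinite index be $\infty$. Row $1$ then corresponds to age $i=\infty$, and column $T+1$ to a prolongation by $k=\infty$. Any finitely many ages and prolongations occur together once $T$ is large. This gives the following test.

**Corollary 1** *A stationary array is ordered for every $T$ if and only if the functions*
$$k\mapsto g(i+k)-g(i),\qquad k\in\{1,2,\dots,\infty\}, \tag{5}$$
*for $i\in\{1,2,\dots,\infty\}$ with $g(i)<\infty$, are pairwise comparable. Otherwise, it fails to be ordered for all sufficiently large $T$.*

## 4 Describing the Dwell Time Polytope

Let $A$ and $B$ be nonempty sets of positive integers. Let $P(A,B)$ be the set of schedules whose interior on-runs have lengths in $A$ and whose interior off-runs have lengths in $B$. Let $Q(A,B)$ be the set of points whose restriction to each scenario lies in the convex hull for that scenario. The set $P$ of [9] is the case in which $A$ and $B$ are half-lines.

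### 4.1 Arf Sets

We call $A$ an *Arf set* if
$$i,j,k\in A,\quad i\le j\le k\quad\Longrightarrow\quad j+k-i\in A.$$
Then $A-\min A$ is closed under addition. This condition defines Arf semigroups, which come from the theory of curve singularities (see, e.g., [18]). We do not require a finite complement.

**Theorem 2** *We have $\operatorname{conv}P(A,B)=Q(A,B)$ on every scenario tree, of every depth, if and only if each of $A$ and $B$ is a finite arithmetic progression or an Arf set.*

**Proof:** Take $g=0$ on $A\cup\{\infty\}$ and $g=\infty$ elsewhere. For $i\in A$, let $A_i=\{k\ge1:i+k\in A\}$. The function (5) is zero on $A_i\cup\{\infty\}$ and infinite elsewhere, and for $i=\infty$ it is identically zero. By Theorem 1 and Corollary 1, it suffices to show that the sets $A_i$ are nested exactly in the two stated cases.

**(Sufficiency)** Let $i<j$ belong to $A$. For a finite progression we have $A_j\subseteq A_i$. For an Arf set we have $A_i\subseteq A_j$.

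**(Necessity, $A$ finite)** We may assume $|A|\ge2$. Let $b<M$ be the two largest elements, so that $A_b=\{M-b\}$. A nonempty set comparable with this singleton contains it. Hence
$$i+M-b\in A\qquad\text{for all } i\in A\setminus\{M\}. \tag{6}$$
Starting from any element and repeatedly adding $M-b$, we stay in $A$ until we reach $M$. Thus $A$ is a progression with difference $M-b$.

**(Necessity, $A$ infinite)** Let $i<j<l$ be consecutive elements of $A$. We claim that $2j-i\in A$. If $A_i\subseteq A_j$, this follows from $j-i\in A_i$. If $A_j\subseteq A_i$, then $i+l-j$ is an element of $A$ strictly between $i$ and $l$. It must equal $j$, so $2j-i=l$.

The claim gives $l-j\le j-i$. The gaps of $A$ are therefore nonincreasing and eventually constant. Put $S_j=\{0\}\cup A_j$. For all large $j\in A$, the sets $S_j$ coincide and are closed under addition.

We now descend by the standard recursion for Arf semigroups [18]. Let $i<j$ be consecutive, with $S_j$ closed under addition. By the claim, $d=j-i\in S_j$. Hence $S_i=\{0\}\cup(d+S_j)$ is contained in $S_j$ and is closed under addition. It follows that $S_i\subseteq S_j$ for all $i\le j$ in $A$. For $i\le j\le k$ in $A$, we obtain $k-i\in S_j$, which is the Arf condition. ∎

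For example, forbidding only the runs of length 2 is exact. Forbidding only the runs of length 3 is not, since $2+2-1=3$.

### 4.2 Generalized Turn On/Off Inequalities

Suppose that $A=L+S$ and $B=\ell+S'$, where $S$ and $S'$ are sets of nonnegative integers that contain $0$ and are closed under addition. Every Arf set has this form. A set $G$ of positive integers is *$S$-closed* if $j\in G$, $h\in S$, and $h\le j$ imply $j-h\in G$.

For each node $n\ne1$, consider
$$\sum_{i=0}^{L-1}u_{n_i^-}+\sum_{j\in G}\big(u_{n^-_{j+L}}-v_{n^-_j}\big)\le y_n, \tag{7}$$
$$\sum_{i=0}^{\ell-1}v_{n_i^-}+\sum_{j\in G'}\big(v_{n^-_{j+\ell}}-u_{n^-_j}\big)\le 1-y_n. \tag{8}$$
Here $G$ and $G'$ range over the $S$-closed and the $S'$-closed subsets of $[1,t(n)-2]_{\mathbb Z}$, respectively. Terms $u$ and $v$ in periods at most $1$ are read as zero.

**Proposition 1** *For $A$ and $B$ of the above form, $Q(A,B)$ is described by (7), (8), $0\le y_1\le1$, and $u,v\ge0$. This system describes $\operatorname{conv}P(A,B)$ on every tree if and only if $A$ and $B$ are Arf sets.*

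**Proof:** Fix a scenario. The bounds on $y_1$, $u$, and $v$ are necessary, so assume them. In (1) with $\sigma=1$, total supply equals total demand, and row $1$ and column $T+1$ have no forbidden cell. By Hall's condition for transportation problems, an on-plan exists if and only if
$$\sum_{t\in C}v_t\le y_1+\sum_{s\in(C-A)\cap[2,T]_{\mathbb Z}}u_s \tag{9}$$
for every nonempty $C\subseteq[2,T]_{\mathbb Z}$.

Replacing $C$ by $(C-S)\cap[2,T]_{\mathbb Z}$ does not decrease the left side. It leaves the right side unchanged, since $S+S=S$. We may thus assume that $C$ is fixed by this operation, and then $C-A$ can be replaced by $C-L$ in (9).

The sets $C$ of this kind with maximum $t$ correspond bijectively to the $S$-closed sets $G\subseteq[1,t-2]_{\mathbb Z}$, through $C=[2,t]_{\mathbb Z}\setminus(t-G)$. Substituting $\sum_{r=2}^tv_r=y_1-y_t+\sum_{r=2}^tu_r$ turns (9) into (7). Symmetrically, an off-plan exists if and only if (8) holds.

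Lemma 1 now gives the first claim. The second follows from Theorem 2, since a finite set of the assumed form is a singleton and hence an Arf set. ∎

For half-lines, $G$ and $G'$ must be empty, and we recover the description in [9]. For $A=\{1,3,4,5,\dots\}$, the only additional family is $u_n+u_{n_2^-}-v_{n^-}\le y_n$. For $A=\{1,4,5,7,8,9,\dots\}$, the system is complete on paths but not on all trees, since $5+5-4\notin A$.

### 4.3 Inequalities with Many Scenarios

Two scenarios always detect a failure of exactness. One might hope that inequalities on a few scenarios would then repair it. For finite sets, this is never the case.

**Theorem 3** *Let $A$ be finite and not an arithmetic progression, and let $B$ be arbitrary. For every $H\ge1$ there is a tree with $N=2^H$ scenarios and $O(H)$ periods on which every linear description of $\operatorname{conv}P(A,B)$ contains a constraint whose variables cannot be covered by fewer than $N$ scenarios. The implied constant depends only on $A$.*

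**Proof:** We construct a point outside the convex hull whose restriction to every proper subset of the scenarios lies in the corresponding convex hull. See Appendix B. ∎

## 5 Convexifying the Start-Up Costs

In this section, the generator has minimum up time $L$ and minimum down time $\ell$. A start-up after $d\ge\ell$ periods off costs $c(d)$, where $c$ is bounded and nondecreasing with limit $c(\infty)$. A start-up that ends the first run costs $c(\infty)$. We write $\delta_d=c(d+1)-c(d)$.

### 5.1 Exact Cost Curves

**Theorem 4** *The curve $c$ is exact for every $T$ if and only if one of the following holds.*

*(a) The curve is concave, i.e., $\delta_\ell\ge\delta_{\ell+1}\ge\cdots$.*

*(b) There are $\ell\le r<q$ such that $\delta_\ell\ge\dots\ge\delta_{r-1}\ge\delta_q>0$ and all other increments vanish. (For $r=\ell$, only $\delta_q$ is positive.)*

**Proof:** Subtracting $c(\infty)$ from the cost of each start-up changes $\Phi$ and $\Psi$ by the same linear function. It gives a stationary off-array with $g(d)=c(d)-c(\infty)$ for $d\ge\ell$ and $g(d)=\infty$ for $d<\ell$. The on-array is ordered, so we apply Corollary 1 to $g$.

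All functions (5) are nonnegative, and the one for $i=\infty$ is zero. Let $\ell\le i<j<\infty$. If $c(i)=c(j)$, the functions for $i$ and $j$ are comparable by monotonicity. If $c(i)<c(j)$, the function for $i$ is strictly larger at $k=\infty$. Hence exactness for every $T$ is equivalent to
$$c(i)<c(j)\quad\Longrightarrow\quad c(j+k)-c(i+k)\le c(j)-c(i)\quad\text{for all }k\ge1. \tag{10}$$

**(Necessity)** With $k=1$, condition (10) gives
$$\delta_j\le\delta_i\qquad\text{whenever } i\le p<j \text{ and } \delta_p>0. \tag{11}$$
Taking $i=p$ shows that each positive increment is at least every later increment. If (a) fails, some zero increment therefore precedes a positive one. Let $r$ be the first index with $\delta_r=0$, and let $q$ be the first index after $r$ with $\delta_q>0$. Then (11) with $i=r$ and $p=q$ gives $\delta_j=0$ for all $j>q$. This is (b).

**(Sufficiency)** Case (a) implies (10) directly. In case (b), fix $i<j$ with $c(i)<c(j)$ and put $W(x)=c(x+j-i)-c(x)$. We must show $W(i+k)\le W(i)$.

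For $x<r$ we have $W(x+1)-W(x)=\delta_{x+j-i}-\delta_x\le0$, which settles the case $i+k\le r$. If $i+k>r$, then $W(i+k)\le\delta_q$. Also $W(i)\ge\delta_q$, because $W(i)>0$ and $\delta_q$ is the smallest positive increment. ∎

In particular, exponential cooling curves and all hot/cold curves are exact. A curve with $c(\ell)=c(\ell+1)$ that takes three or more values is not exact once $T$ is large.

### 5.2 Size of the Gap

For $\rho>1$, let $R(\rho)$ be the unique solution $R>1$ of
$$(1-1/R)\,e^{1/R}=1-1/\rho. \tag{12}$$
It exists because $(1-x)e^x$ decreases from $1$ to $0$ on $[0,1]$. Equation (12) implies $R(\rho)<\rho$. The expansion $(1-x)e^x=1-x^2/2+O(x^3)$ gives $R(\rho)\sim\sqrt{\rho/2}$ as $\rho\to\infty$.

**Theorem 5** *If $c(\ell)>0$ and $\rho=c(\infty)/c(\ell)>1$, then $\Phi\le R(\rho)\Psi$ on every tree. Conversely, for every $\rho>1$ there are a three-valued curve with this ratio, a two-scenario tree, and a point $z$ with $0<\Psi(z)<\infty$ and $\Phi(z)\ge\frac12\sqrt\rho\,\Psi(z)$.*

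**Proof:** Scale the costs so that $c(\ell)=1$.

**(Upper bound)** We round $c$ up to a hot/cold curve at a random threshold. Random thresholds are used similarly for online scheduling in [4].

For $\tau\in[1,\rho)$, let $c_\tau(d)=\tau$ if $c(d)\le\tau$, and $c_\tau(d)=\rho$ otherwise. Denote its envelopes by $\Phi_\tau$ and $\Psi_\tau$. We have $c_\tau\ge c$, and $c_\tau$ is exact by Theorem 4. Given $z$ with $\Psi(z)<\infty$, fix plans that attain $\Psi(z)$. Then $\Phi(z)\le\Phi_\tau(z)=\Psi_\tau(z)$, and the last value is at most the expected cost of the fixed plans under $c_\tau$.

Let $R=R(\rho)$, and draw $\tau$ from $[1,\rho/R]$ with density $R/(\rho-\tau)$. This density integrates to one by (12). A start-up of original cost $x\in[1,\rho]$ receives expected cost
$$\rho-\mathbb E\big[(\rho-\tau)\mathbf 1_{\{\tau\ge x\}}\big]=\rho-R\max\{\rho/R-x,\,0\}\le Rx.$$
Averaging over $\tau$ gives $\Phi(z)\le R\,\Psi(z)$.

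**(Lower bound)** Let $c(\ell)=c(\ell+1)=1$, $c(\ell+2)=\sqrt\rho$, and $c(d)=\rho$ for $d\ge\ell+3$. Take $T=\ell+5$ and two scenarios that differ only in period $T$. Set $y_1=1$ and $v_2=v_4=u_{T-1}=1/2$. In one scenario, of probability $q=1/\sqrt\rho$, also set $u_T=1/2$. All other components of $u$ and $v$ are zero. The on-plans use only boundary runs and have zero cost.

The start-up in period $T-1$ is hot if served by row $4$ and warm if served by row $2$. Serve it by row $2$ in the scenario with a second start-up, and by row $4$ in the other. This gives
$$2\Psi(z)\le(1-q)+q(\sqrt\rho+1)=2.$$
A nonanticipative plan mixes the two choices in the same way in both scenarios. Hence $2\Phi(z)=\min\{1+q\rho,\ \sqrt\rho+q\}\ge\sqrt\rho$. ∎

### 5.3 Closing the Gap

A common way to improve decomposition bounds is to partition the scenarios into bundles and convexify each bundle (see, e.g., [7]). This replaces $\Psi$ by $\sum_\Lambda p(\Lambda)\Phi_\Lambda$, where $\Phi_\Lambda$ is the envelope on the subtree of bundle $\Lambda$ with conditional probabilities.

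**Theorem 6** *Suppose that $c$ satisfies neither (a) nor (b) of Theorem 4. There are $\gamma,\gamma'>0$, depending only on $c$, with the following property. For every $H\ge1$ there are a tree with $2^H$ equally likely scenarios and $O(H)$ periods, and a linear cost in $(y,u)$, for which every partition into bundles of size at most $J$ leaves a duality gap of at least $\gamma H-\gamma'\log_2J$. The implied constant depends only on $c$ and $L$.*

**Proof:** See Appendix C. ∎

Additional variables are more effective. Suppose that $c$ is a step curve with values $c_1<\dots<c_K$, where category $\kappa$ ends at downtime $h_\kappa$ and $h_K=\infty$. A *labelled schedule* has binary variables $u^\kappa_n$ with $\sum_\kappa u^\kappa_n=u_n$. Label $\kappa$ is allowed when the preceding downtime is at most $h_\kappa$, where the first run counts as infinitely long. With the cheapest allowed label, the start-up cost is the linear function $\sum_\kappa c_\kappa u_n^\kappa$.

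**Proposition 2** *On every tree, the convex hull of the feasible labelled schedules is described by single-scenario inequalities. Thus, dual decomposition has zero gap for step curves when nonanticipativity of the labels is dualized as well.*

**Proof:** Take a point whose restrictions lie in the single-scenario hulls. Split each column $t\le T$ of the off-plan into columns $(t,\kappa)$ with demands $u_t^\kappa$, and order these lexicographically. Give zero cost to allowed cells and infinite cost to the others. Each scenario then has a plan of finite cost.

In every column, rank the allowed rows oldest first, as in FIFO issuing of perishable inventory [15]. Suppose that rows $s<s'$ are both allowed in a column. The run begun at $s'$ has already met the minimum down time and is the shorter one. Every later column that allows $s$ therefore allows $s'$, so (2) holds.

Lemma 2 yields nonanticipative off-plans, and the on-plans are obtained as in Theorem 1. In the construction of Appendix A.1, we now start up with label $\kappa$ with probability $w^0_{s,(t,\kappa)}/r^0_{st}$. This writes the point as a mixture of feasible labelled schedules. ∎

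## 6 Conclusions

We characterized the interval-dependent rules of a single generator that can be convexified scenario by scenario. For dwell times, the theorem of [9] extends exactly to finite arithmetic progressions and Arf sets. For start-up costs, it extends to concave and hot/cold curves, and fails for hot/warm/cold curves with at least two hot downtimes unless the formulation is enlarged.

Two questions remain open here. The first is how many scenarios an inequality may need for an infinite dwell set that is not an Arf set. The second is the sharp asymptotic constant in Theorem 5, which lies between $1/2$ and $1/\sqrt2$. We have not tested the computational effect of these results in multi-generator systems.

## Appendix A Proofs for the Transportation Formulation

### A.1 Proof of Lemma 1

**Proof:** Suppose that $z$ is the mean of a random schedule of finite cost. In each scenario, let $w^\sigma_{st}$ be the probability that $[s,t)$ is a run of status $\sigma$. These arrays satisfy (1) and have the same expected cost as the schedule. For $t\le T$, the event depends only on periods $1,\dots,t$, so the arrays are nonanticipative.

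Conversely, take nonanticipative plans $w^0$ and $w^1$, and put
$$r^\sigma_{st}=\mu^\sigma_s-\sum_{s<t'<t}w^\sigma_{st'}\ \ge\ w^\sigma_{st}.$$
Choose status $\sigma$ at the root with probability $\mu^\sigma_1$. At a node in period $t\ge2$, suppose that the run containing its parent has status $\sigma$ and began in period $s$. Switch with probability $w^\sigma_{st}/r^\sigma_{st}$, where $0/0=0$. By nonanticipativity, this probability is the same for all scenarios through the node.

We claim that, along any scenario, the run containing period $t-1$ has status $\sigma$ and start $s$ with probability $r^\sigma_{st}$. This holds for $t=2$. If it holds for $t$, such a run ends with probability $w^\sigma_{st}$ and continues with probability $r^\sigma_{s,t+1}$. A new run of status $\sigma$ begins with probability $\sum_sw^{1-\sigma}_{st}=\mu^\sigma_t=r^\sigma_{t,t+1}$. This proves the claim by induction.

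Since $r^\sigma_{s,T+1}=w^\sigma_{s,T+1}$, every run $[s,t)$ of status $\sigma$ has probability $w^\sigma_{st}$. The random schedule therefore has the same expected cost as the plans. It has the prescribed means of $y_1$, $u$, and $v$, and hence mean $z$.

Applying the result to each single scenario proves the statement about $\Psi$. ∎

### A.2 Proof of Lemma 2

**Proof:** Order the cells of finite cost by column, and within a column by rank. Let $w$ be the lexicographically largest optimal solution.

Suppose that $w$ first differs from the greedy assignment in cell $(s,j)$. Then $w_{sj}$ is smaller than both the remaining supply of row $s$ and the remaining demand of column $j$. Hence $w_{s'j}>0$ for some row $s'$ ranked after $s$, and $w_{sj'}>0$ for some $j'>j$.

Move a small amount from these two cells to $(s,j)$ and $(s',j')$. By (2), the new solution has no larger cost. It is lexicographically larger, a contradiction. ∎

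## Appendix B Proof of Theorem 3

**Proof:** Let $m=\min A$, $M=\max A$, and $D=M-m$, and let $b$ be the second largest element of $A$. Since $A$ is not a progression, (6) fails. Hence some $a\in A$ with $a<b$ satisfies $a+M-b\notin A$. Note that $0<b-a<D$.

We build a point at which a stock of $N-1$ units must be divided, before the scenario is known, among $N$ scenarios that each need one unit.

**(The tree)** Certain nodes are *marked*. A marked node $n$ is a *fork*, a *relay*, or an *end*, and we set $I_n=\{a,b\}$, $\{m\}$, or $\emptyset$, respectively. For each $i\in I_n$, node $n$ has a *successor* $n(i)$, which is a marked descendant $M-i$ periods later. Each fork has two children, and its two successors lie on different branches. There is no other branching.

The first marked node is a fork in period $M+2$. After each fork, each branch carries $M$ relays. These are followed by another fork, or by an end if the path already contains $H$ forks. We prolong all paths to $T=M+2+H(M+1)D$. The tree has $N=2^H$ scenarios, each containing one end.

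**(The start-ups)** Put $u=N-1$ at the node in period $2$. For each marked node $n$ and each $i\in I_n$, put $u=N$ at $n_i^-$. We call these nodes *supplies*, and we call $n_i^-$ an *own supply* of $n$. All other components of $u$ are zero.

The *source* of a marked node is its $M$-fold ancestor. Thus, the source of $n(i)$ is $n_i^-$, and the source of the first fork is the node in period $2$. A supply is *eligible* at a descendant $n$ if its age at $n$ belongs to $A$.

**(Eligibility)** Consider a fork in period $t$ and its branch $i\in\{a,b\}$. The next marked nodes on that branch are in periods
$$t-i+M+rD,\qquad r=0,\dots,M. \tag{13}$$
The last of these, in period $t_1>t+M$, is a fork or an end. Their sources are in periods $t-i+rD$, and we call these supplies *chain $i$* of the fork. Chain $i$ lies in periods $(t-M,\,t_1-M]$. The two chains of a fork are disjoint, because $0<b-a<D$. We check which supplies are eligible at the nodes (13).

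1. The supply in period $2$ and the supplies from earlier forks on this path lie in periods at most $t-M$. Their ages exceed $M$.

2. In chain $i$, all ages are congruent to $M$ modulo $D$. Only the source (age $M$) and the own supply of a relay (age $m$) are eligible.

3. Supplies from later forks lie after period $t_1-M$, so their ages are below $m$ at every relay in (13). If there is a fork in period $t_1$, its two own supplies are the only ones of these with age at least $m$ there.

4. Let $i'$ be the other element of $\{a,b\}$. The first supply of chain $i'$ has ages $M+i'-i+rD$. Each of these either exceeds $M$ or equals $a+M-b$, so this supply is never eligible on branch $i$.

5. The remaining supplies of chain $i'$ are ancestors of the nodes (13) only if they lie in periods at most $t$. We call these *strays* for branch $i$. A stray has age below $m$ in period $t$ and above $M$ in period $t_1$. Its ages at the nodes (13) increase by $D$ and are not congruent to $M$ modulo $D$. It is therefore eligible at no more than one marked node of any scenario through branch $i$, and that node is a relay.

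At the first fork, only its source and its own supplies are eligible, as in case 3. In summary, the eligible supplies at a marked node are its source, its own supplies, and possibly strays. At an end, only the source is eligible.

**(The point)** Put $v_n=1$ at each end. At every other marked node, let $v_n$ be the total size of the eligible supplies other than the source. All other components of $v$ are zero. Set $y_1=0$ and $y_n=y_{n^-}+u_n-v_n$.

Let $z$ be this point multiplied by $\varepsilon>0$, chosen so that the start-ups along each scenario sum to at most one. Serving all start-ups from row $1$, and sending all remaining supply to column $T+1$, gives nonanticipative off-plans for every $B$. By Lemma 1, only the on-plans matter. We measure them in units of $\varepsilon$.

**(Infeasibility on the whole tree)** Suppose that nonanticipative on-plans exist. Let $x_n$ be the amount that the marked node $n$ draws from its source. Row $1$ has no supply, so $x_n=1$ at each end.

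At any other marked node, the eligible supplies other than the source have total size $v_n$ and deliver $v_n-x_n$. At most $x_n$ remains in them. The successors draw from distinct own supplies of $n$, and by nonanticipativity the remaining amounts are the same on both branches. Hence
$$x_n\ge\sum_{i\in I_n}x_{n(i)}.$$
The first fork must then draw at least $N$ from a source of size $N-1$. This is impossible, so $z\notin\operatorname{conv}P(A,B)$.

**(Feasibility on proper subtrees)** Retain a nonempty proper subset of the scenarios. Let $x_n\le N-1$ be the number of retained scenarios through the marked node $n$. Let each retained marked node $n$ draw $x_n$ from its source, $N-x_{n(i)}$ from its own supply $n_i^-$ for each $i\in I_n$, and $N$ from each eligible stray.

All demands are met, because $x_n=\sum_{i\in I_n}x_{n(i)}$ at forks and relays, and $x_n=1$ at retained ends. By cases 1–5, no supply is overdrawn along any scenario. Sending the remainder to column $T+1$ gives nonanticipative on-plans. Hence the restriction of $z$ lies in the convex hull for the subtree.

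Finally, every feasible schedule on a subtree extends to the whole tree by keeping the status constant on the added nodes. A valid constraint supported on fewer than $N$ scenarios is thus valid for the corresponding subtree, and $z$ satisfies it. Every linear description must contain a constraint violated by $z$, which proves the theorem. ∎

## Appendix C Proof of Theorem 6

**Proof:** Choose $i<j$ and $k$ that violate (10). Then $c(i)<c(j)$ and
$$\alpha=c(i)+c(j+k)-c(j)-c(i+k)>0.$$
Since $c$ converges, there is $k'>k$ such that
$$\beta=c(j)+c(i+k')-c(i)-c(j+k')>0.$$

**(The point)** The tree consists of blocks of length $L+j+k'+1$, with $H$ blocks along each scenario. Within a block, number the periods from $1$ and let $t=L+j+1$. The block branches once, after period $t$, into an *early* and a *late* branch.

Consider two schedules that are on during the first $L$ periods of every block. In each block, the first shuts down in period $t-i$ and restarts in period $t$. The second shuts down in period $t-j$ and restarts in period $t+k$ on the early branch, or $t+k'$ on the late branch. Both schedules are feasible. Let $z$ be their average. It has nonanticipative on-plans of zero cost.

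**(The cost of nonanticipativity)** At the end of each block, cumulative start-ups equal cumulative shut-downs. An off-plan therefore sends nothing from one block to a later one. Within a block, it is determined by the share $\theta\in[0,1]$ of column $t$ that is served by row $t-i$. Its cost exceeds the scenario optimum by $\theta\alpha/2$ on the early branch and by $(1-\theta)\beta/2$ on the late branch.

Fix a bundle $\Lambda$. Conditional on $\Lambda$, let $P_n$ be the probability of reaching the branching node $n$, and let $q_n$ be the probability of then taking the early branch. Nonanticipativity requires one value of $\theta$ at each such node. By Lemma 1,
$$\Phi_\Lambda(z)-\sum_{\omega\in\Lambda}\frac{p_\omega}{p(\Lambda)}\varphi(z^\omega)=\frac12\sum_nP_n\min\{q_n\alpha,\,(1-q_n)\beta\}. \tag{14}$$

For the whole tree, every $q_n$ equals $1/2$. Hence $\Phi(z)-\Psi(z)=\gamma H$ with $\gamma=\min\{\alpha,\beta\}/4$.

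For a bundle of at most $J$ scenarios, let $h$ be the binary entropy function. By concavity, $h(q)\ge2\min\{q,1-q\}$. By the chain rule, $\sum_nP_nh(q_n)$ is the entropy of a random scenario of $\Lambda$, which is at most $\log_2J$. Thus (14) is at most $\gamma'\log_2J$ with $\gamma'=\max\{\alpha,\beta\}/4$. Averaging over the bundles gives
$$\Phi(z)-\sum_\Lambda p(\Lambda)\Phi_\Lambda(z)\ \ge\ \gamma H-\gamma'\log_2J. \tag{15}$$

**(The objective)** The polyhedral function $\Phi$ is finite at $z$, so it has a subgradient there. Let $\pi$ be the negative of such a subgradient; it does not depend on the partition. The optimal value for this linear cost is $\pi^\top z+\Phi(z)$. The bundle bound is at most $\pi^\top z+\sum_\Lambda p(\Lambda)\Phi_\Lambda(z)$. The theorem follows from (15). ∎
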